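\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\NM}{N_{\mathrm{Markov}}}
\newcommand{\Stop}{\texttt{Stop}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{How Many Bits Does It Take\\ to Describe a Long Horizon Policy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-net for optimal policies is a fixed set of policies that contains an $\eps$-optimal policy for every MDP with $S$ states, $A$ actions, horizon $H$ and total reward in $[0,1]$. The logarithm of its size is the number of bits needed to tell an agent how to act. Wang, Du, Yang and Kakade introduced such a net and obtained $O(S^2A\log(HS/\eps))$ bits by rounding the transition model. We ask whether a good policy can be much shorter than the model.

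We show that $\widetilde O(S/\eps)$ bits suffice, where the hidden factor is polynomial in $\log(SA/\eps)$ and linear in $\log\log H$. We also show that $\Omega((S/\eps)\log A)$ bits are necessary for every $H\ge1/\eps$, once $S$ is large compared to $1/\eps$. At constant accuracy, a long horizon policy is therefore about as short as a contextual bandit policy. The policies in our net are deterministic, and their only memory is a counter with $O(\log(S/\eps))$ values. Without the counter we obtain $\widetilde O(S^{3/2}/\eps)$ bits.

The proof smooths the optimal occupancy measure in time. After smoothing, the value of the induced policy is controlled by a nearly linear number of linear equations, so the occupancy measure can be replaced by a sparse one.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a contextual bandit problem with $S$ contexts and $A$ actions, an optimal policy names one action per context and can be written in $S\log A$ bits. In an episodic Markov decision process (MDP) with horizon $H$, the best action also depends on the time that remains. The table of an optimal policy now has $SH\log A$ bits, even though the transitions and rewards do not change with time.

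\citet{wang2020} observed that most of these tables are never needed. They rounded the transition probabilities and rewards to a grid and kept one optimal policy for each rounded MDP. The result is an \emph{$\eps$-net for optimal policies} of log-size $O(S^2A\log(HS/\eps))$. Their learning algorithm evaluates a policy class at a cost proportional to its log-size, and this gave the first sample complexity bound that is polylogarithmic in $H$.

The sample complexity has since been improved many times by other methods. To our knowledge, the size of the net has not been revisited. So there are two known ways to specify a good policy: write down the whole table, or write down the whole model. When $H\ge S$, both take at least $S^2$ bits. This suggests the following question.
\begin{center}
\emph{How small can an $\eps$-net for optimal policies be?\\ In particular, must its log-size be quadratic in the number of states?}
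\end{center}
There is some reason to expect a quadratic answer. The best action at one state can change $\Omega(S)$ times during an episode, in an arbitrary pattern. Moreover, mistakes that cost only $1/H$ per step can add up to a constant loss.

We show that the answer is nevertheless nearly linear.

\begin{theorem}[Informal version of Theorems~\ref{thm:main}--\ref{thm:lower}]
For MDPs with non-negative rewards and total reward at most $1$, there is an $\eps$-net of log-size $\widetilde O(S/\eps)$, and this is optimal up to logarithmic factors. There is also an $\eps$-net of log-size $\widetilde O(S^{3/2}/\eps)$ that consists of deterministic Markov policies.
\end{theorem}

Here $\widetilde O$ hides a polynomial in $\log(SA/\eps)$ and one factor of $\log\log H$. Measured in bits, a long horizon thus costs a factor of about $1/\eps$ over a contextual bandit, and no further power of $S$, $A$ or $H$.

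The two bounds concern slightly different policy classes. A policy in the first net runs $O(\log(S/\eps))$ Markov policies one after another and remembers which one it is running. The second net uses exactly the policy class of \citet{wang2020}. For that class we break the quadratic bound but do not determine the exponent of $S$; see Section~\ref{sec:dis}.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\ldots,n\}$ and use $\I[\cdot]$ for indicators. For a finitely supported measure $\nu$ and a function $f$, let $\ip{\nu}{f}=\sum_y\nu(y)f(y)$.

Fix a state space $\cS$ of size $S$, an action space $\cA$ of size $A\ge2$, and a horizon $H$. An MDP $M$ consists of an initial distribution $\mu$, a transition kernel $P(\cdot\mid s,a)$, and non-negative reward distributions with means $r(s,a)$. These do not depend on the step $h$. As in \citet{wang2020}, we assume that under every policy
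\[
\sum_{h=1}^H r_h\le1\qquad\text{almost surely.}
\]
A general policy may be randomized and may depend on the history. Its value is its expected total reward when $s_1\sim\mu$. It is \emph{$\eps$-optimal} if its value is at least $V^*-\eps$, where $V^*$ is the optimal value.

A \emph{Markov policy} is a deterministic map $(h,s)\mapsto a$. Every MDP has an optimal Markov policy. A \emph{policy with $n$ modes} is a deterministic map $(h,s,j)\mapsto(a,j')$ with $0\le j\le j'<n$. It starts in mode $0$. At step $h$, in state $s$ and mode $j$, it plays $a$ and moves to mode $j'$.

\begin{definition}
A set of policies is an \emph{$\eps$-net} if it contains an $\eps$-optimal policy for every MDP with the given $\cS,\cA,H$. Let $N(\eps)$ be the smallest size of an $\eps$-net, and let $\NM(\eps)\ge N(\eps)$ be the smallest size of an $\eps$-net of Markov policies.
\end{definition}

If a state cannot be visited during steps $1,\ldots,H$, we make it absorbing with reward zero. This changes the value of no policy, and afterwards $r(s,a)\le1$ everywhere. Let $v_n(s)$ be the optimal expected reward in $n$ steps from $s$. Throughout, $0<\eps<1$ and
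\[
L=\log(4S/\eps),\qquad \Lambda=L+\log A+\log\log(4H).
\]

\section{Related Work}\label{sec:rel}

\citet{jiang2018} asked whether the sample complexity of episodic reinforcement learning must grow polynomially with $H$, and \citet{wang2020} showed that it need not. \citet{zhang2021} gave a nearly minimax bound that is polylogarithmic in $H$. The dependence on $H$ was then removed by \citet{li2021}, in polynomial time by \citet{zhang2022}, and with a nearly optimal leading term by \citet{zhou2026}. These results count episodes. An episode contains $H$ transitions, so they do not yield a subquadratic description of the learned policy when $H\ge S$.

We use two facts that appear in this line of work. The first is that removing a small fraction of the horizon changes the optimal value only slightly \citep{zhang2022,zhou2026}. The second is that $v_n(s)$ is monotone in $n$, so that it can increase by $\eps$ only $O(1/\eps)$ times. \citet{zhou2026} use this to show that an MDP has $O(S/\eps)$ distinct rounded value vectors. Rounding monotone value functions is also the basis of approximation schemes for dynamic programs \citep{halman2009}. Rounding alone does not compress the policy, because its error may be paid at every step.

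Other measures of policy complexity have been studied. \citet{chatterjee2012} bound the memory of the counter that a near-optimal finite horizon strategy needs. \citet{harwood2026} show that an optimal policy that assigns one action to each state carries $S\log A$ bits of information about a random environment. Neither work bounds the covering number of non-stationary policies.

Several of our tools are classical. Replacing a deadline by a sum of memoryless delays is the randomization method of \citet{carr1998}. Averaging shifted solutions of a Bellman equation is due to \citet{krylov2000}, who smooths value functions; we smooth occupancy measures. Reading a policy off an occupancy measure goes back to \citet{derman1966}. Testing flow conservation against a small space of functions is the dual form of approximate linear programming \citep{defarias2003}, and \citet{abbasi2019} study policies induced by low-dimensional approximate occupancy measures. Our rounding step resembles the multiplicative stability lemma of \citet{zhang2022}, and our derandomization is the sampling argument of \citet{newman1991}. The new ingredients are a test space of nearly linear dimension that loses almost nothing (Lemma~\ref{lem:sparse}) and two ways of combining time scales (Lemmas~\ref{lem:staged} and~\ref{lem:merged}).

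\section{Main Results and Technical Overview}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an $\eps$-net of policies with $O(L)$ modes whose log-size is $O(SL^3\Lambda/\eps)$. In particular,
\[
\log N(\eps)=O\left(\frac{S}{\eps}\,L^3\Lambda\right).
\]
\end{theorem}

\begin{theorem}\label{thm:markov}
For Markov policies,
\[
\log\NM(\eps)=O\left(\frac{S^{3/2}}{\eps}\,L^{3/2}\Lambda\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that, if $\eps\le1/24$, $H\ge1/\eps$ and $S\ge C_0\min\{H,\eps^{-2}\log(1/\eps)\}$, then
\[
\log N(\eps)=\Omega\left(\frac S\eps\log A\right).
\]
\end{theorem}

The lower bound holds for arbitrary policies. Up to logarithmic factors, Theorem~\ref{thm:main} improves on the net of \citet{wang2020} when $\eps\gg1/(SA)$, and Theorem~\ref{thm:markov} does so when $\eps\gg1/(\sqrt S A)$. Some restriction of this kind is necessary. Taking $H=1/\eps=\Theta(S)$ in Theorem~\ref{thm:lower} shows that a bound that is polylogarithmic in $H/\eps$ must be essentially quadratic in $S$.

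\subsection{Technical Overview}

\paragraph{Smoothing the Occupancy Measure.}
Let $x(s,\tau)$ be the expected number of visits of an optimal policy to state $s$ with remaining time $\tau$. We spread each entry over the times in $[\tau,\tau+2b]$ using a smooth kernel. At state $s$ and time $t$, the agent draws an entry in proportion to its contribution there and plays the optimal action of that entry. Since the MDP does not change with time, an average of shifted flows is again a flow. The agent gives up at most $2b$ units of time, and it does so once rather than at every step.

\paragraph{Keeping Few Entries.}
To evaluate the smoothed policy, flow conservation has to be tested against only one function, namely the smoothed value function of that policy. We do not know this function in advance. However, for our kernel \emph{every} smoothed function lies in one fixed space of dimension $O(L)$ on each time block of length $\Theta(b)$. So it is enough to preserve $O(L)$ linear equations per block, and a basic solution of these equations has few non-zero entries. The agent needs only these entries, and no transition probabilities.

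\paragraph{Changing the Scale.}
A single scale $b$ is not enough. Near a sharp deadline the agent cannot give up much time, and a small $b$ creates too many blocks. We therefore stay at scale $b$ only while the optimal value varies by more than $\eta$ within distance $O(b)$. By monotonicity, this happens on $O(1/\eta)$ blocks per state. Elsewhere the agent can double $b$ at a cost of $\eta$. The mode records the current scale.

\paragraph{Removing the Memory.}
A Markov policy must serve all scales at once. We add up the flows of all scales, with weights chosen so that each coarse kernel dominates the finer one before it. The weights amplify the errors at coarse scales. Balancing this amplification against the number of blocks costs a factor of $\sqrt S$.

\section{The Proof}\label{sec:proof}

Fix an MDP $M$. We use the following parameters, none of which depends on $M$:
\[
\eps_0=\frac{\eps}{80},\quad \gamma=\frac{\eps_0}{S},\quad T_0=\left\lceil\frac1{\gamma^2\eps_0}\right\rceil,\quad
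(T,p)=\begin{cases}(H,\,1)&\text{if }H\le2T_0,\\[2pt] \bigl(T_0,\ \frac{T_0}{(1-\gamma)H}\bigr)&\text{otherwise,}\end{cases}
\]
\[
J=\lceil\log_2T\rceil+1,\qquad \xi=\frac{\eps_0}{24TJ},\qquad \delta=\frac{\xi}{200ST^2},\qquad m=\lceil\log_4(2T/\delta)\rceil .
\]
Then $T=O(S^2/\eps^3)$, $T/p\le H$, and $J,m=O(L)$.

\subsection{A Random Clock}\label{sec:clock}

We first replace the step counter by a clock with only $T$ values. After each step a \emph{tick} occurs independently with probability $p$, and the clock decreases by one. The agent generates the ticks itself.

A \emph{cell} is a pair $y=(s,t)\in\cS\times\mathbb Z$. For $t\ge1$, define
\[
P_af(s,t)=\sum_{s'}P(s'\mid s,a)\bigl[(1-p)f(s',t)+pf(s',t-1)\bigr].
\]
Let $U(s,t)$ be the optimal expected reward collected before the clock reaches zero. Then $U(s,t)=0$ for $t\le0$, and
\[
U(s,t)=\max_a\{r(s,a)+P_aU(s,t)\}\qquad\text{for }t\ge1.
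\]
Let $\sigma(s,t)$ be a maximizing action. We write $P_\sigma f(y)=P_{\sigma(y)}f(y)$, $r_\sigma(s,t)=r(s,\sigma(s,t))$ and $U(\mu,t)=\sum_s\mu(s)U(s,t)$.

Let $\cX$ be the set of cells that can be reached from $\mathrm{supp}(\mu)\times\{T\}$ by transitions of positive probability and by lowering the clock. Let $t_0=T-\lfloor\gamma T\rfloor$.

\begin{lemma}\label{lem:clock}
The following hold.
\begin{enumerate}
\item[(a)] $U(s,\cdot)$ is non-decreasing, $U(s,t)\le1+2t$ for $t\ge0$, and $U\le3$ on $\cX$.
\item[(b)] $U(\mu,t_0)\ge V^*-13\eps_0$.
\item[(c)] A policy that takes no action after the $T$-th tick earns expected reward at most $3\eps_0$ after step $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity holds because rewards are non-negative.

We start with two estimates that hold when $H\ge2S$. A state that can be visited at all can be visited by step $S$, so $v_{H-S+1}\le1$. Splitting the steps into segments of this length gives
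\begin{equation}\label{eq:growth}
v_n\le\lceil 2n/H\rceil\le1+2n/H.
\end{equation}
Let $g_n=\|v_n-v_{n-1}\|_\infty$. The Bellman operator is non-expansive, so $g_n$ is non-increasing. Since $v_n$ is non-decreasing in $n$, for $n\le H$ we have $ng_n\le\sum_{i\le n}g_i\le\sum_sv_n(s)\le2S$. Hence
\begin{equation}\label{eq:trunc}
v_H-v_{H-k}\le4Sk/H\qquad\text{for }0\le k\le H/2.
\end{equation}

Suppose $p=1$. Then $U(s,t)=v_t(s)\le t$ for $t\ge 0$. If $(s,t)\in\cX$ and $t\ge1$, then $s$ can be visited with at least $t$ steps left, so $U(s,t)\le1$. Part (b) follows from \eqref{eq:trunc} when $H\ge2S$, and otherwise $t_0=H$. Part (c) is trivial.

Suppose $p<1$, so that $H\ge2S$. Let $D_t$ be the step at which the $t$-th tick occurs. It has mean $t/p$, and for $t\le T$ its variance is at most $T/p^2\le H^2/T$. Thus, for $t\le T$,
\[
\E|D_t-t/p|\le\eps_0H,\qquad \Pr[|D_t-t/p|\ge\gamma H]\le\eps_0.
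\]
Conditioned on the entire tick sequence, any policy is an ordinary policy for $M$. So \eqref{eq:growth} gives $U(s,t)\le1+2t/(pH)\le1+2t/T$, which proves (a). In the same way, since $T/p=(1-\gamma)H$, the reward in (c) is at most
\[
\Pr[D_T>H]+2\,\E(D_T-H)_+/H\le3\eps_0.
\]
For (b), let $n=H-\lfloor3\gamma H\rfloor$. Since $t_0/p\ge(1-2\gamma)H$, we have $D_{t_0}\ge n$ with probability at least $1-\eps_0$. An optimal $n$-step policy that ignores the clock therefore earns at least $(1-\eps_0)\ip{\mu}{v_n}$. By \eqref{eq:trunc}, this is at least $V^*-13\eps_0$.
\end{proof}

\subsection{Smoothing in Time}\label{sec:kernel}

For $0\le j\le J$, let $b_j=2^j$ and define, for $z\in\mathbb Z$,
\[
\psi_j(z)=\bigl(1-z^2/b_j^2\bigr)_+^m,\qquad Z_j=\sum_z\psi_j(z),\qquad \phi_j(z)=\psi_j(z-b_j+1)/Z_j .
\]
Then $\phi_j$ is a probability distribution on $\{0,\ldots,2b_j-2\}$, and $\phi_0$ is the point mass at zero. The \emph{scales} are $j=0,\ldots,J-1$. They satisfy $b_j\le2T$, and $b_{J-1}\ge T$.

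Partition $\mathbb Z$ into consecutive intervals of length $\ell_j=\max\{1,b_j/8\}$. A \emph{block} at scale $j$ is a set $\{s\}\times I$, where $I$ is one of these intervals. For $\tau\in I$, let $k_{j,\tau}$ be the distribution $\phi_j(\cdot-\tau)$ conditioned on the interval
\[
I^+=\bigcap_{\tau'\in I}[\tau',\tau'+2b_j-2].
\]
We use two smoothing operators:
\[
\Phi_jf(s,\tau)=\sum_z\phi_j(z)f(s,\tau+z),\qquad K_jf(s,\tau)=\sum_tk_{j,\tau}(t)f(s,t).
\]
The first commutes with time shifts. The next lemma shows that the second is close to it and has low rank on every block.

\begin{lemma}\label{lem:kernel}
Let $j$ be a scale.
\begin{enumerate}
\item[(a)] The total variation distance between $k_{j,\tau}$ and $\phi_j(\cdot-\tau)$ is at most $\delta$. In particular, if $0\le W\le U$, then $|K_jW-\Phi_jW|\le11T\delta\le\xi$ at all cells $(s,\tau)$ with $\tau\le T$.
\item[(b)] On each block, the restrictions of all functions $K_jf$ lie in one linear space of dimension at most $2m+1$.
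\item[(c)] If $f\ge0$, then $Z_j\,\Phi_jf(s,\tau)\le Z_{j+1}\,\Phi_{j+1}f(s,\tau-b_j)$. Moreover, $1\le Z_{i'}/Z_i\le2b_{i'}/b_i$ for $0\le i\le i'\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\ell_j=1$, conditioning changes nothing. Otherwise it removes fewer than $\ell_j$ points. At each of them the argument of $\psi_j$ has absolute value at least $7b_j/8$, so $\psi_j\le4^{-m}$ there. Since $Z_j\ge1$, the removed mass is at most $2T\cdot4^{-m}\le\delta$. For $\tau\le T$ both kernels are supported on $t\le5T$, where $0\le W\le11T$ by Lemma~\ref{lem:clock}(a).

(b) For $\tau\in I$ and $t\in I^+$ we have $|t-\tau-b_j+1|<b_j$, so the positive part in $\psi_j$ can be dropped. Hence
\[
K_jf(s,\tau)=\frac{\sum_{t\in I^+}\bigl(1-(t-\tau-b_j+1)^2/b_j^2\bigr)^mf(s,t)}{\sum_{t\in I^+}\bigl(1-(t-\tau-b_j+1)^2/b_j^2\bigr)^m}.
\]
The numerator is a polynomial in $\tau$ of degree at most $2m$. The denominator does not depend on $f$.

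(c) Both kernels are centered at $\tau+b_j-1$, and $\psi_j\le\psi_{j+1}$. This proves the first claim and shows that $Z_i$ is non-decreasing. Let $q=b_{i'}/b_i$, and map each integer $z$ to the integer $z'$ obtained by rounding $z/q$ towards zero. Then $\psi_{i'}(z)\le\psi_i(z')$, and each $z'$ has fewer than $2q$ preimages.
\end{proof}

\subsection{Sparse Occupancy Measures}\label{sec:sparse}

\begin{definition}
Fix a scale $j$ and a tolerance $\eta>0$. A cell $(s,\tau)\in\cX$ with $\tau\ge1$ is \emph{steep} if
\[
U(s,\tau+4b_j)-U(s,\tau-4b_j)>\eta,
\]
and \emph{flat} otherwise. Let $C$ be the set of steep cells. Let $\Omega\supseteq C$ be the union of the blocks that contain a cell $(s,\tau')$ with $|\tau'-\tau|\le2b_j$ for some $(s,\tau)\in C$.
\end{definition}

\begin{lemma}\label{lem:count}
The set $\Omega$ consists of $O\bigl(S(1+\min\{1/\eta,T/b_j\})\bigr)$ blocks and has at most $13ST$ cells.
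\end{lemma}

\begin{proof}
Fix $s$, and choose a maximal set of steep times $\tau_1<\cdots<\tau_n$ with gaps at least $8b_j$. Then $n\le1+T/(8b_j)$. The intervals $[\tau_i-4b_j,\tau_i+4b_j]$ with $i<n$ have disjoint interiors and lie below $\tau_n$. Hence $(n-1)\eta\le U(s,\tau_n)\le3$.

Every block of $\Omega$ at state $s$ meets some interval $[\tau_i-10b_j,\tau_i+10b_j]$, and each such interval meets $O(1)$ blocks. Finally, steep times lie in $[T]$, so $\Omega$ has at most $T+6b_j\le13T$ cells per state.
\end{proof}

For a function $W$ on cells and $t\ge1$, define
\[
\Adv_W(s,t,a)=r(s,a)+P_aW(s,t)-W(s,t).
\]
For a measure $x$ on $C$, define its \emph{smoothed advantage}
\[
\Gamma_j(x,W)=\sum_{(s,\tau)\in C}x(s,\tau)\sum_tk_{j,\tau}(t)\,\Adv_W\bigl(s,t,\sigma(s,\tau)\bigr).
\]
The following lemma is the main step. It gives one sparse measure that works for all $W$. We may therefore apply it to the value function of a policy built from that same measure.

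\begin{lemma}\label{lem:sparse}
Fix a scale $j$, a tolerance $\eta$, and a finitely supported measure $\nu$ on $\cX$ of mass at most $1$. There are a measure $x$ on $C$ and a finitely supported measure $\nu'$ on $\cX\setminus C$ of mass at most $1$ with the following properties.
\begin{enumerate}
\item[(a)] Together, $x$ and $\nu'|_\Omega$ have $O\bigl(SL(1+\min\{1/\eta,T/b_j\})\bigr)$ non-zero entries, all in $[\delta,H]$.
\item[(b)] For every $W$ with $0\le W\le U$,
\[
\bigl|\Gamma_j(x,W)-\ip{\nu-\nu'}{U-K_jW}\bigr|\le\xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $\nu$ and follow $\sigma$ until the current cell is outside $C$. Let $x^\circ$ count the expected visits to the cells of $C$, and let $\nu^\circ$ be the measure of the final cell. The mass of $x^\circ$ is at most $T/p$. The pair $(x,\nu')=(x^\circ,\nu^\circ)$ satisfies the flow equation
\begin{equation}\label{eq:flow}
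\ip{x}{f-P_\sigma f}=\ip{\nu-\nu'}{f}
\end{equation}
for every function $f$.

\emph{Sparsification.} Let $\cF$ be the span of $\I_\Omega$, $U\I_\Omega$ and all functions of the form $(K_jg)\I_\Omega$. By Lemma~\ref{lem:kernel}(b), its dimension is at most $2+(2m+1)B$, where $B$ is the number of blocks in $\Omega$. Take as unknowns $x$ on $C$ and $\nu'$ on $(\Omega\cap\cX)\setminus C$. Impose \eqref{eq:flow} for all $f\in\cF$, and require that $x$ have the same mass as $x^\circ$. This linear system has a non-negative solution. By Carath\'eodory's theorem for cones, it has one with at most $\dim\cF+1$ non-zero entries. Fix such a solution. Lemma~\ref{lem:count} gives the count in (a).

For $y'\notin\Omega$, set
\[
\nu'(y')=\nu(y')+\ip{x}{P_\sigma\I_{\{y'\}}} .
\]
This is non-negative and vanishes outside $\cX$. Since $x$ is supported in $\Omega$, equation \eqref{eq:flow} now also holds for every $f$ that vanishes on $\Omega$. By linearity, it holds for $f=1$, for $f=U$, and for every $f=K_jW$. The case $f=1$ shows that $\nu'$ and $\nu$ have the same mass. Since $U-P_\sigma U=r_\sigma$ on $C$, the other two cases give
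\begin{equation}\label{eq:exact}
\ip{x}{r_\sigma+P_\sigma K_jW-K_jW}=\ip{\nu-\nu'}{U-K_jW}.
\end{equation}

\emph{Exchanging smoothing and transition.} The left side of \eqref{eq:exact} differs from $\Gamma_j(x,W)$ only in the order of these two operations. For $(s,\tau)\in C$ and any action $a$,
\begin{multline*}
\sum_tk_{j,\tau}(t)P_aW(s,t)-P_aK_jW(s,\tau)\\
=p\sum_{s'}P(s'\mid s,a)\Bigl[\sum_tk_{j,\tau}(t)W(s',t-1)-\sum_tk_{j,\tau-1}(t)W(s',t)\Bigr],
\end{multline*}
because the terms without a tick cancel exactly. By Lemma~\ref{lem:kernel}(a), each sum in the bracket is within $11T\delta$ of $\Phi_jW(s',\tau-1)$. The mass of $x$ is at most $T/p$, so the total error is at most $22T^2\delta$.

\emph{Removing small entries.} Set to zero every entry of $x$ and $\nu'|_\Omega$ that is smaller than $\delta$. There are at most $13ST$ such entries, and each changes the difference in (b) by at most $12T\delta$. The final error is at most $22T^2\delta+156ST^2\delta\le\xi$. Every remaining entry is at most $\max\{1,T/p\}\le H$.
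\end{proof}

\subsection{The Policies}\label{sec:policies}

An \emph{atom} is a tuple $(j,s,\tau,a,w)$, where $j$ is a scale, $(s,\tau)$ is a cell, $a\in\cA\cup\{\Stop\}$ is a label, and $w>0$ is a weight. Its \emph{score} at the cell $(s,t)$ is $w\,k_{j,\tau}(t)$. Its score at other states is zero. Each of our two policies is determined by a list of atoms and uses no other information about $M$.

\subsubsection{One Scale at a Time}

\begin{algorithm}[t]
\caption{\texttt{Staged}}\label{alg:staged}
\begin{algorithmic}[1]
\State \textbf{Input:} lists of atoms $\cL_0,\ldots,\cL_{J-1}$
\State Observe the initial state $s$ and set $t\gets T$
\For{stage $j=0,\ldots,J-1$}
  \State Draw $z_j\sim\phi_j$ and set $t\gets t+z_j$ \label{line:shift}
  \While{some atom of $\cL_j$ has positive score at $(s,t)$}
    \State Draw an atom of $\cL_j$ with probability proportional to its score
    \If{its label is \Stop} \textbf{break}
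    \EndIf
    \State Play its label and update $s$; with probability $p$, set $t\gets t-1$
  \EndWhile
  \State $t\gets t-4b_j$
\EndFor
\end{algorithmic}
\end{algorithm}

The first policy is Algorithm~\ref{alg:staged}. We choose its lists in order. Let $\nu_j$ be the law of the cell $(s,t)$ just before Line~\ref{line:shift} of stage $j$. It depends only on the earlier lists. Apply Lemma~\ref{lem:sparse} to $\nu_j$ at scale $j$ with $\eta=\eps_0/J$, and obtain $x$ and $\nu'$. The list $\cL_j$ contains
\begin{itemize}
\item an atom $(j,s,\tau,\sigma(s,\tau),x(s,\tau))$ for each non-zero entry of $x$;
\item an atom $(j,s,\tau,\Stop,\nu'(s,\tau))$ for each non-zero entry of $\nu'|_\Omega$.
\end{itemize}
Since $z_0=0$ and $z_{j+1}<4b_j$, passing from one loop to the next only lowers the clock. So $\nu_j$ is supported on $\cX$, as the lemma requires. An atom labeled by an action has $\tau\ge1$ and scores only at $t\ge\tau$. Hence the policy takes no action after the $T$-th tick.

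\begin{lemma}\label{lem:staged}
With these lists, \texttt{Staged} uses $O(SL^3/\eps)$ atoms and has expected reward at least $U(\mu,T)-2\eps_0$.
\end{lemma}

\begin{proof}
Each of the $J$ lists has $O(SLJ/\eps)$ atoms by Lemma~\ref{lem:sparse}(a).

Fix a stage $j$, and let $G(s,t)=U(s,t-4b_j)$. Start the while loop at a cell $y$, and let $W(y)$ be the expectation of the reward it collects plus the value of $G$ at the cell where it ends. Since $0\le G\le U$, we have $0\le W\le U$. By the definition of $\nu_{j+1}$,
\begin{equation}\label{eq:stage}
\ip{\nu_j}{\Phi_jW}=\E[\text{reward in stage }j]+\ip{\nu_{j+1}}{U}.
\end{equation}

Multiply the Bellman equation of $W$ at a cell $(s,t)$ by the total score there. This gives
\[
\sum_{\tau:(s,\tau)\in C}x(s,\tau)k_{j,\tau}(t)\Adv_W(s,t,\sigma(s,\tau))+\sum_{\tau:(s,\tau)\in\Omega}\nu'(s,\tau)k_{j,\tau}(t)\,(G-W)(s,t)=0,
\]
where terms with zero score are omitted. Summing over all cells, we get
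\[
\Gamma_j(x,W)+\ip{\nu'|_\Omega}{K_jG-K_jW}=0.
\]
Suppose $(s,\tau)\notin\Omega$. Then the support of $k_{j,\tau}$ is disjoint from that of $k_{j,\tau'}$ for every steep cell $(s,\tau')$. The loop ends immediately on this support, so $K_jW(s,\tau)=K_jG(s,\tau)$. We may therefore replace $\nu'|_\Omega$ by $\nu'$ in the last display. Lemma~\ref{lem:sparse}(b) now gives
\[
\ip{\nu_j}{U-K_jW}\le\ip{\nu'}{U-K_jG}+\xi .
\]
Every cell $(s,\tau)$ in the support of $\nu'$ is flat or has $\tau\le0$. In both cases,
\[
K_jG(s,\tau)\ge U(s,\tau-4b_j)\ge U(s,\tau)-\eta .
\]
Together with Lemma~\ref{lem:kernel}(a) and \eqref{eq:stage}, this shows that
\[
\E[\text{reward in stage }j]\ge\ip{\nu_j}{U}-\ip{\nu_{j+1}}{U}-\eta-2\xi .
\]
Now sum over $j$. We have $\ip{\nu_0}{U}=U(\mu,T)$. The law $\nu_J$ of the final cell satisfies $\ip{\nu_J}{U}=0$, because $b_{J-1}\ge T$. Finally, $J(\eta+2\xi)\le2\eps_0$.
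\end{proof}

\subsubsection{All Scales at Once}

Let $j_0$ be the largest scale with $2b_{j_0}-2\le\gamma T$. Then $b_{j_0}\ge\gamma T/4$. The second policy is Algorithm~\ref{alg:merged}. Its clock starts at a value at most $T$, so it too takes no action after the $T$-th tick.

\begin{algorithm}[t]
\caption{\texttt{Merged}}\label{alg:merged}
\begin{algorithmic}[1]
\State \textbf{Input:} a list $\cL$ of atoms labeled by actions
\State Observe the initial state $s$, draw $z\sim\phi_{j_0}$, and set $t\gets t_0+z$
\While{$t\ge1$}
  \State Draw an atom of $\cL$ with probability proportional to its score at $(s,t)$
  \State Play its label, or a fixed default action if all scores are zero
  \State Update $s$; with probability $p$, set $t\gets t-1$
\EndWhile
\end{algorithmic}
\end{algorithm}

Define
\[
\lambda_j=Z_j/Z_{j_0}\quad(j_0\le j\le J),\qquad \eta_j=\frac{\eps_0}{J\lambda_{j+1}}\quad(j_0\le j<J).
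\]
By Lemma~\ref{lem:kernel}(c), $1=\lambda_{j_0}\le\cdots\le\lambda_J\le8T$.

We build a new sequence of measures. Let $\nu_{j_0}$ be the law of $(s_1,t_0)$ with $s_1\sim\mu$. For $j=j_0,\ldots,J-1$, apply Lemma~\ref{lem:sparse} to $\nu_j$ at scale $j$ with tolerance $\eta_j$, and obtain $x_j$ and $\nu'_j$. To form $\nu_{j+1}$, discard the mass of $\nu_j'$ on cells with $\tau\le0$, and move the rest from $(s,\tau)$ to $(s,\tau-b_j)$. The list $\cL$ contains an atom $(j,s,\tau,\sigma(s,\tau),\lambda_jx_j(s,\tau))$ for each non-zero entry of each $x_j$.

\begin{lemma}\label{lem:merged}
With this list, \texttt{Merged} uses $O(S^{3/2}L^{3/2}/\eps)$ atoms and has expected reward at least $U(\mu,t_0)-3\eps_0$.
\end{lemma}

\begin{proof}
Let $u_j=b_j/T$. By Lemma~\ref{lem:kernel}(c), $\lambda_{j+1}\le4b_j/b_{j_0}\le16u_j/\gamma$, and hence $1/\eta_j\le16JSu_j/\eps_0^2$. Since $u_j$ doubles with $j$,
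\[
\sum_j\min\Bigl\{\frac{16JSu_j}{\eps_0^2},\frac1{u_j}\Bigr\}=O\bigl(\sqrt{JS}/\eps_0\bigr).
\]
By Lemma~\ref{lem:sparse}(a), the number of atoms is $O(SL(J+\sqrt{JS}/\eps))=O(S^{3/2}L^{3/2}/\eps)$.

Let $W(y)$ be the expected reward of the while loop started at $y$, so that $0\le W\le U$. Define
\[
d_j=\ip{\nu_j}{U-K_jW},\qquad d_j'=\ip{\nu'_j}{U-K_jW}\qquad(j_0\le j<J),
\]
and let $d_J=0$. As before, multiply the Bellman equation of $W$ by the total score and sum over all cells. This gives $\sum_j\lambda_j\Gamma_j(x_j,W)=0$. By Lemma~\ref{lem:sparse}(b),
\begin{equation}\label{eq:sum}
\sum_j\lambda_jd_j\le\sum_j\lambda_j(d_j'+\xi).
\end{equation}
We claim that
\begin{equation}\label{eq:link}
\lambda_jd'_j\le\lambda_{j+1}(d_{j+1}+\eta_j+2\xi).
\end{equation}
Cells with $\tau\le0$ contribute at most zero to $d'_j$. Any other cell $y=(s,\tau)$ in the support of $\nu'_j$ is flat. If $j=J-1$, then $\tau-4b_j\le0$, so flatness gives $U(y)\le\eta_j$, and \eqref{eq:link} follows. If $j<J-1$, let $y^-=(s,\tau-b_j)$. Then
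\begin{align*}
\lambda_j\bigl(U-\Phi_jW\bigr)(y)
&\le\lambda_j\,\Phi_j(U-W)(y) &&\text{(monotonicity of $U$)}\\
&\le\lambda_{j+1}\,\Phi_{j+1}(U-W)(y^-) &&\text{(Lemma~\ref{lem:kernel}(c) and $U-W\ge0$)}\\
&\le\lambda_{j+1}\bigl((U-\Phi_{j+1}W)(y^-)+\eta_j\bigr).
\end{align*}
The last step uses flatness, since $\Phi_{j+1}U(y^-)$ averages $U(s,\cdot)$ over $[\tau-b_j,\tau+3b_j]$. Replace $\Phi$ by $K$ on both sides using Lemma~\ref{lem:kernel}(a), and sum against $\nu'_j$. This proves \eqref{eq:link}.

Substituting \eqref{eq:link} into \eqref{eq:sum} and cancelling, we obtain
\[
d_{j_0}\le\sum_j\lambda_{j+1}(\eta_j+3\xi)\le\eps_0+24TJ\xi=2\eps_0 .
\]
The expected reward is $\ip{\nu_{j_0}}{\Phi_{j_0}W}\ge U(\mu,t_0)-d_{j_0}-\xi$.
\end{proof}

\subsection{The Nets}\label{sec:nets}

It remains to make the weights discrete and the policies deterministic. Call an atom of one of the lists above \emph{rounded} if its weight has been replaced by the next smaller or equal integer power of $e^\alpha$, where $\alpha$ is given by the following lemma.

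\begin{lemma}\label{lem:round}
There is $\alpha=\Omega(\eps/(JST))$, independent of $M$, such that rounding all atoms lowers the expected reward of either policy by at most $\eps_0$. The rounded atoms belong to a set of size $2^{O(\Lambda)}$ that does not depend on $M$.
\end{lemma}

\begin{proof}
Either policy induces an absorbing Markov chain with non-negative rewards. Its transient states are the triples $(j,s,t)$, or the pairs $(s,t)$, at the head of the while loop. There we always have $-16T\le t\le T$, so the number of transient states is at most some $n=O(JST)$.

We use the following consequence of the all-minors matrix tree theorem \citep{chaiken1982}. Consider a chain with $n'$ transient states that is absorbed almost surely. The expected number of visits to one transient state, starting from another, is a ratio of two homogeneous polynomials with non-negative coefficients, of degrees $n'-1$ and $n'$. Their variables are the probabilities of moving between distinct states, including the absorbing state.

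Rounding changes the probability of drawing each atom by a factor in $[e^{-\alpha},e^{\alpha}]$. The same then holds for all transition probabilities and mean rewards of the chain. So the expected total reward, which is at most $3$, is multiplied by at least $e^{-2n\alpha}$. Take $\alpha=\eps_0/(6n)$.

Every atom has $|\tau|=O(T)$ and weight in $[\delta,8TH]$. Hence there are $O(JSTA\cdot\alpha^{-1}\log(TH/\delta))=2^{O(\Lambda)}$ possible rounded atoms.
\end{proof}

\begin{lemma}\label{lem:derand}
Let $\cQ$ be a finite set of distributions over deterministic policies that do not look at rewards. Suppose that for every MDP, some $q\in\cQ$ has expected value at least $V^*-\eps/4$. Then the supports of these distributions contain an $\eps$-net of size $|\cQ|\cdot O(S^2A\log(4HS/\eps))$.
\end{lemma}

\begin{proof}
Let $\beta=\eps/(8H^2S)$. Following \citet{wang2020}, we discretize the models. Put two MDPs in the same class if all entries of $\mu$, $P$ and $r$ agree after rounding down to multiples of $\beta$. There are $n\le(1+1/\beta)^{3S^2A}$ classes. For two MDPs in one class and a policy that ignores rewards, the laws of the state sequence are within $HS\beta$ in total variation. So the two values of the policy differ by at most $H\beta+H^2S\beta\le\eps/4$. The same bound holds for the two optimal values.

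Choose one MDP from each class. By Markov's inequality, a sample from the appropriate $q$ is $\eps/2$-optimal for this MDP with probability at least $1/2$. Draw $\lceil\log_2n\rceil+1$ samples from every $q\in\cQ$. By a union bound, with positive probability every chosen MDP has an $\eps/2$-optimal sample. That sample is $\eps$-optimal for the whole class.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:markov}]
Run either policy with rounded atoms in $M$. Cut it off after $H$ steps, and play the default action if it halts earlier. By Lemmas~\ref{lem:clock}, \ref{lem:staged}, \ref{lem:merged} and~\ref{lem:round}, its value is at least
\[
V^*-13\eps_0-3\eps_0-\eps_0-3\eps_0=V^*-\eps/4 .
\]

Draw all of its randomness in advance: the shifts, one tick indicator for each step $h$, and one uniform variable for each step and stage, which is used to select an atom. Once these are fixed, the clock of \texttt{Staged} in stage $j$ at step $h$ equals
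\[
T-(\text{number of ticks before step }h)+\sum_{i\le j}z_i-\sum_{i<j}4b_i .
\]
This is a function of $(h,j)$. So \texttt{Staged} is a distribution over policies with $J+1$ modes, where the last mode means that it has halted. In the same way, the clock of \texttt{Merged} is a function of $h$, so \texttt{Merged} is a distribution over Markov policies.

Let $\cQ$ be the set of distributions obtained in this way as $M$ varies. If each uses at most $n$ atoms, then $\log|\cQ|=O(n\Lambda)$ by Lemma~\ref{lem:round}. Lemma~\ref{lem:derand} adds $O(\Lambda)$ to the log-size. The bounds on $n$ in Lemmas~\ref{lem:staged} and~\ref{lem:merged} give the two theorems.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1$ be a sufficiently large absolute constant, and set
\[
n=\Bigl\lfloor\frac1{24\eps}\Bigr\rfloor,\qquad k=\min\bigl\{H-2,\ \lceil C_1\eps^{-2}\log(1/\eps)\rceil\bigr\},\qquad w=\Bigl\lfloor\frac{k}{2n+2}\Bigr\rfloor,\qquad q=\frac{k}{H-2}.
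\]
The assumptions give $n\ge1$ and $w\ge1$.

\emph{The instances.} There are a \emph{waiting line} and a \emph{goal line}, each with positions $1,\ldots,k$. There are also a prize state, an absorbing sink, and $S'=S-2k-2$ \emph{contexts}. For large $C_0$ we have $S'\ge S/2$. On either line, every action moves the agent down one position with probability $q$ and otherwise leaves it in place. Moving down from position $1$ of the waiting line leads to a uniformly random context. Moving down from position $1$ of the goal line leads to the prize state. The prize state pays $1$ and leads to the sink, and all other rewards are zero. The agent starts at position $k-(2i+1)w$ of the waiting line, where $i$ is uniform in $[n]$.

An instance is given by a table $\theta:[S']\times[n]\to\cA$. Let $F_{c,a}(0)=0$ and
\[
F_{c,a}(u)=\frac{u-1+\I[\theta(c,u)=a]}{n}\qquad(u\in[n]).
\]
This function is non-decreasing in $u$ and at most $1$. Action $a$ at context $c$ draws $i'\in[n]\cup\{\infty\}$ with $\Pr[i'\le u]=F_{c,a}(u)$. It leads to position $2i'w$ of the goal line, or to the sink if $i'=\infty$.

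\emph{The value of a policy.} Generate the moves on the two lines from one sequence of independent coins of bias $q$. Let $X$ be the number of successes among the first $H-2$ coins. The context and the prize state take one step each, so the prize is collected exactly when
\[
X\ge k-(2i+1)w+2i'w .
\]
If $|X-k|<w$, this is equivalent to $i'\le i$. When $k=H-2$ we have $X=k$ surely. Otherwise $w\ge k/(4n+4)$, and the Chernoff bound gives $\Pr[|X-k|\ge w]\le2e^{-w^2/(3k)}\le\eps$ for large $C_1$.

Fix any policy. Let $c$ be the context it reaches and $a$ the action it plays there. If it reaches no context in time, let $c$ be uniform, let $a$ be a fixed action, and draw $i'$ anyway. The pair $(c,i)$ is uniform, and the law of $(c,i,a)$ does not depend on $\theta$. The value of the policy is within $\eps$ of
\[
\Pr[i'\le i]=\frac{\E[i]-\Pr[a\ne\theta(c,i)]}{n}.
\]
The policy that reads $i$ from its initial state and plays $\theta(c,i)$ has value at least $\E[i]/n-\eps$. So every $\eps$-optimal policy satisfies $\Pr[a\ne\theta(c,i)]\le3\eps n\le1/8$.

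\emph{Counting.} Let $\hat\theta(c,i)$ be a most likely action of the policy given $(c,i)$, and let $D=S'n$. Wherever $\hat\theta$ and $\theta$ differ, the policy errs with probability at least $1/2$. So the policy is $\eps$-optimal only for tables within Hamming distance $D/4$ of $\hat\theta$. The binary entropy of $1/4$ is less than $0.82$, so the number of these tables is at most $2^{0.82D}(A-1)^{D/4}\le A^{0.82D}$. There are $A^D$ tables in all. Hence $\log N(\eps)\ge0.18\,D\log A=\Omega((S/\eps)\log A)$.
\end{proof}

\section{Discussion and Further Open Problems}\label{sec:dis}

Up to logarithmic factors, the log-covering number of optimal policies is $S/\eps$ throughout the range of Theorem~\ref{thm:lower}. At moderate accuracy, a good policy is thus much shorter than either the model or the table of optimal actions.

\paragraph{Does Memory Shorten Descriptions?}
At constant accuracy, our bounds for Markov policies leave a gap between $S$ and $S^{3/2}$. The loss comes from \eqref{eq:link}. A Markov policy cannot remember that it has given up some time, and its value need not be monotone in the time that remains. Memory never increases the optimal value of an MDP. It would be interesting to know whether it can decrease the description length by a polynomial factor.

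\paragraph{The Remaining Dependence on the Horizon.}
The factor $\log\log H$ pays for the exponents of the weights. The number of atoms has a bound that does not depend on $H$. We do not know whether the nearly linear bound holds with no dependence on $H$ at all. The exact rate is also open when $H\gg S$ and $\eps\ll S^{-1/2}$, where Theorem~\ref{thm:lower} does not apply.

\paragraph{Learning Short Policies.}
The net of Theorem~\ref{thm:markov} can be passed directly to the Online Trajectory Synthesis algorithm of \citet{wang2020}. The resulting sample complexity does not compete with that of the later algorithms in Section~\ref{sec:rel}. Our construction of the atoms also uses the full model. A natural next question is whether they can be learned from episodes, with near-optimal sample complexity, by an algorithm whose memory is comparable to the length of its output.

\end{document}
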